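# A Theory of Slow Feature Analysis for Moving Textures on Large Finite Patches with an Application to Complex Cells

Claude

*Autonomous unpublished manuscript*

**Sprekeler and Wiskott (2011) reduced slow feature analysis for transformation-based input to an eigenvalue equation, provided that the input statistics and the function space are invariant under the transformations. For affine image motion, we extend this result to large finite patches and to statistics that need not be invariant under rotation, zoom, or shear. The images are mixtures of stationary textures with short-range dependence. The patch is a disc, or any convex set if the textures are locally generated. In the limit of large patch size $L$ with dominant translation, we determine the Δ-values for smooth functions of arbitrary nonlinearity. If deformations have speed of order $L^{-2}$ and a spectral gap is present, or speed $o(L^{-1})$ and the feature bank is finite, the optimal functions pool a local feature. The pooling window is the torsion function of the patch, whatever the textures. For quadratic forms, speeds of order $L^{-2}$, and textures with a white noise component, this proves asymptotically the boundary condition conjectured by Sprekeler and Wiskott. An example shows that the condition can fail for scale-free noise.**

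## 1 Introduction

Models of complex cells in primary visual cortex usually have two stages. A nonlinear feature, such as the energy of a filter pair (Adelson & Bergen, 1985), is computed locally and then pooled over space. Convolutional networks have the same design. Can this design be derived from a learning principle? And if so, which pooling window does the principle select?

Simulations point to slowness as a candidate. Berkes and Wiskott (2005) trained quadratic functions by slow feature analysis (SFA) on patches of translating, rotating, and zooming images. They obtained phase-invariant, orientation-tuned units whose optimal stimuli fade toward the edge of the patch. Sprekeler and Wiskott (2011) explained the tuning. Their main result is that the optimal functions solve

$$\mathcal Dg=\Delta g,\qquad \mathcal D=-\sum_{\alpha,\beta}\langle v_\alpha v_\beta\rangle G_\alpha G_\beta , \tag{1.1}$$

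where the $G_\alpha$ generate the transformations and the $v_\alpha$ are their velocities. The derivation needs a function space and input statistics that are both invariant under the transformations.

These requirements exclude the simulated situation. The functions of a finite patch are not closed under translation. Moreover, a continuous random image with zoom-invariant statistics is constant, because $x(\mathbf r)-x(0)$ has the same law as $x(\epsilon\mathbf r)-x(0)$ for all $\epsilon>0$. Sprekeler and Wiskott worked with infinite images and postulated translation-invariant solutions. They conjectured that on a finite patch the optimal kernels vanish on the boundary (their section 5.2). They also asked for a theory that allows noninvariant statistics together with a restricted function space (their section 5.3).

To our knowledge, both problems have remained open. The theory for unrestricted functions treats finitely many latent variables and has no notion of a patch (Franzius, Sprekeler, & Wiskott, 2007; Sprekeler, Zito, & Wiskott, 2014; Klindt, LeCun, & Balestriero, 2026). The closest recent work is that of Torralba and Weiss (2026), who show for stationary images that Fourier energies with global average pooling optimize a contrastive loss. Their crops are cyclic, so that there is no boundary. When they imitate ordinary crops by adding noise, they prescribe the pooling architecture.

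Here we treat both problems for affine motion of stationary, short-range textures on large patches. We show that equation 1.1 acquires one extra term, whose coefficient is the inverse torsional rigidity of the patch (theorem 3). We also obtain a sharp speed limit up to which translation-invariant functions give the correct Δ-values. For slow deformations, and given a spectral gap or a finite feature bank, we prove that the optimal functions have the two-stage design, with a window that depends only on the patch (theorem 4). The boundary condition for quadratic kernels follows when the textures contain white noise (theorem 6). The key step is a pair of sharp inequalities for arbitrary smooth functions of the patch (theorem 2).

Section 2 states the optimization problem. Section 3 develops the theory, and section 4 applies it to complex cells.

## 2 Slow Feature Analysis

SFA selects functions $g_1,\dots,g_J$ from a vector space (Wiskott & Sejnowski, 2002). Their outputs $y_j(t)=g_j(x(t))$ must have zero mean and unit variance and must be uncorrelated. We call such a family *admissible*. One after the other, the functions minimize

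$$\Delta(g_j)=\langle\dot y_j^2\rangle ,$$

where $\langle\cdot\rangle$ is the average over the training data. We write $\|g\|^2=\langle g^2\rangle$.

In infinite dimensions the minima need not be attained, so we use min-max values. For two nonnegative quadratic forms $a$ and $b$, the $j$th min-max value of $a/b$ is

$$\inf_{\dim E=j}\ \max_{0\ne g\in E}\frac{a(g)}{b(g)} . \tag{2.1}$$

Here $E$ runs over the subspaces on which $b$ is positive definite, and the value is $\infty$ if there are none. Whenever SFA has a solution, its Δ-values are the min-max values of $\Delta/\mathrm{Var}$ (Courant & Hilbert, 1989). In all cases, the sum of the first $J$ min-max values is the infimum of $\sum_ja(g_j)$ over $b$-orthonormal families (appendix B).

## 3 Theory

### 3.1 Assumptions and Notation

*3.1.1 The Function Space.* An image $x$ is a random generalized function on $\mathbb R^2$, so that white noise is allowed. We write $x(\psi)=\int\psi x$ for $\psi\in C_c^\infty(\mathbb R^2)$, and we assume that $\psi\mapsto x(\psi)$ is continuous into $L^p$ for every $p<\infty$. A *local function* has the form

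$$g(x)=\chi\big(x(\psi_1),\dots,x(\psi_n)\big),$$

where $\chi$ is smooth and all its derivatives grow at most polynomially. It *depends on* a set $B$ if the $\psi_i$ are supported in $B$. Its translate $(T_{\mathbf a}g)(x)=g(x(\cdot+\mathbf a))$ then depends on $B+\mathbf a$.

The function space $\mathcal F$ is any vector space of local functions that contains the constants and is closed under translation. Examples are the quadratic forms, the polynomials of a given degree, and the space of all local functions. SFA will only have access to those members of $\mathcal F$ that depend on the patch.

*3.1.2 Input Data: Mixtures of Textures.* Each frame carries a random label $\theta$, which may encode the template, its orientation, and its scale. The distribution of $\theta$ is arbitrary. Given $\theta$, the law of $x$ is translation invariant, and we call this law a *texture*. Every function splits into two orthogonal parts,

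$$g=\bar g+g^\circ,\qquad \bar g=\mathbb E[g\mid\theta].$$

We assume *short-range dependence*: there is a nonincreasing function $\rho\le1$ with $\int_0^\infty t\rho(t)\,\mathrm dt<\infty$ such that

$$|\langle f^\circ g^\circ\rangle|\le\rho(t)\,\|f^\circ\|\,\|g^\circ\| \tag{3.1}$$

whenever the local functions $f$ and $g$ depend on two discs at distance at least $t$.

An important special case is the following. Let $\xi$ consist of a gaussian white noise and an independent Poisson process, both homogeneous on $\mathbb R^2$, possibly with marks, and independent of $\theta$. The textures are *locally generated with range* $\ell$ if

- $x$ is a function of $(\theta,\xi)$ that commutes with translations, and
- $x(\psi)$ is determined by $\theta$ and the part of $\xi$ within distance $\ell$ of the support of $\psi$.

Then equation 3.1 holds with $\rho(t)=0$ for $t>2\ell$. Examples are noise passed through compactly supported filters and occlusion models with objects of bounded size (Lee, Mumford, & Huang, 2001).

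*3.1.3 Generators of the Transformations.* The image moves according to

$$\dot x=(\mathbf v+s\mathbf{Ar})\cdot\nabla x .$$

The random matrix $\mathbf A$ describes rotation, zoom, and shear, which we call *deformations*. The number $s\ge0$ sets their speed. As in Sprekeler and Wiskott (2011), the velocities $(\mathbf v,\mathbf A)$ are independent of the current frame $(\theta,x)$. They have finite second moments, with $\langle v_iv_j\rangle=\delta_{ij}$ and $\langle v_iA_{jk}\rangle=0$.

Let $G_ig$ and $G_{\mathbf A}g$ be the derivatives of $g$ at $x$ in the directions $\partial_ix$ and $\mathbf{Ar}\cdot\nabla x$. They are again local functions. The chain rule gives

$$\partial_{a_i}T_{\mathbf a}g=T_{\mathbf a}G_ig=G_iT_{\mathbf a}g,\qquad G_{\mathbf A}T_{\mathbf a}g=T_{\mathbf a}G_{\mathbf A}g+\mathbf{Aa}\cdot\nabla_{\mathbf a}T_{\mathbf a}g, \tag{3.2}$$

where the derivatives in $\mathbf a$ also exist in mean square. The objective becomes

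$$\Delta(g)=\Delta^{\rm tr}(g)+s^2\langle(G_{\mathbf A}g)^2\rangle,\qquad \Delta^{\rm tr}(g)=\|G_1g\|^2+\|G_2g\|^2 .$$

*3.1.4 The Patch.* The patch is $L\Omega$. **Throughout, we assume one of the following:**

- $\Omega$ is the unit disc.
- $\Omega$ is a bounded, open, convex set containing the unit disc, and the textures are locally generated.

In both cases, the $b$-neighborhood of $L\Omega$ lies in $(L+b)\Omega$.

Let $\mathcal F_L$ consist of the members of $\mathcal F$ that depend on $L\Omega$, and let $\Delta_j(L)$ be the min-max values of $\Delta/\mathrm{Var}$ on $\mathcal F_L$. All limits refer to $L\to\infty$. The laws of $(\theta,x)$ and $(\mathbf v,\mathbf A)$ stay fixed, while $s$ may depend on $L$. The condition $Ls\to0$ says that translation dominates the motion everywhere in the patch. The letter $C$ denotes constants that do not depend on $L$.

A *window* is a function in the Sobolev space $H_0^1(\Omega)$ with integral 1, extended by zero. The *torsion window* $w$ and the number $\gamma$ are defined by

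$$-\nabla^2w=\gamma\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega,\qquad \int w=1 . \tag{3.3}$$

Then $\int|\nabla w|^2=\gamma$, and $1/\gamma$ is the torsional rigidity of $\Omega$, up to normalization (Pólya & Szegő, 1951). On the disc, $w=\frac2\pi(1-|\mathbf r|^2)$ and $\gamma=8/\pi$. We write $\lambda$ for the lowest Dirichlet eigenvalue of $-\nabla^2$ on $\Omega$, and $\Phi>0$ for its normalized eigenfunction.

### 3.2 Reformulation of the Slowness Objective

Three quadratic forms will describe the problem:

$$V(g)=\mathrm{Var}(\bar g),\qquad Q(g)=\big\langle(\overline{G_{\mathbf A}g})^2\big\rangle,\qquad \sigma^2(g)=\int c_g(\mathbf a)\,\mathrm d^2a ,$$

where $c_g(\mathbf a)=\langle(T_{\mathbf a}g)^\circ g^\circ\rangle$, and $\mathbf A$ is held fixed under the bar. The function $c_g$ is continuous and positive definite, and it is integrable by equation 3.1. Hence $0\le\sigma^2(g)<\infty$. By orthogonality,

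$$\mathrm{Var}(g)=V(g)+\|g^\circ\|^2,\qquad \Delta(g)\ge\Delta^{\rm tr}(g)+s^2Q(g). \tag{3.4}$$

Since $\overline{T_{\mathbf a}g}=\bar g$, equation 3.2 yields $\overline{G_ig}=0$ and $\overline{G_{\mathbf A}T_{\mathbf a}g}=\overline{G_{\mathbf A}g}$. The bilinear form of $\sigma^2$ does not change when one argument is translated. Therefore all three forms vanish on $T_{\mathbf a}g-g$.

We begin with functions that have the two-stage design. Let the *feature* $e$ be a local function that depends on the disc of radius $b$ about the origin. Put $z_N(\mathbf a)=N^{-2}z(\mathbf a/N)$ for any function $z$. If $z$ is a window, the *pooled function* is

$$P_L^ze=\int z_{L-b}(\mathbf a)\,T_{\mathbf a}e\ \mathrm d^2a . \tag{3.5}$$

We abbreviate $P_L=P_L^w$. On a finite-dimensional space of features we use one common $b$, so that pooling is linear.

For $e\in\mathcal F$, the Riemann sums of equation 3.5 belong to $\mathcal F_L$. They converge in mean square, as do their images under the generators. Also, $\sigma^2$ is continuous in mean square on $\mathcal F_L$, by equation 3.1. We can therefore count pooled functions as members of $\mathcal F_L$ and $\mathcal F$ without changing any min-max value or any of the inequalities below.

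**Theorem 1.** *For every local function $e$ and every window $z$, the forms $V$, $Q$, and $\sigma^2$ vanish on $P_L^ze-e$, and*

$$L^2\|(P_L^ze)^\circ\|^2\to\sigma^2(e)\int z^2,\qquad L^4\Delta^{\rm tr}(P_L^ze)\to\sigma^2(e)\int|\nabla z|^2,$$

$$\langle(G_{\mathbf A}P_L^ze)^2\rangle=Q(e)+O(L^{-2}).$$

*These relations hold uniformly on bounded subsets of any finite-dimensional space of features.*

**Proof.** The first claim follows from $\int z=1$ and the vanishing of the forms on $T_{\mathbf a}e-e$.

Let $f$ be a local function, let $h\in L^2$ have compact support, and put $N=L-b$. The autocorrelation $H(\mathbf a)=\int h(\mathbf r)h(\mathbf r+\mathbf a)\,\mathrm d^2r$ is bounded and continuous. By dominated convergence,

$$N^2\Big\|\int h_N(\mathbf a)(T_{\mathbf a}f)^\circ\,\mathrm d^2a\Big\|^2=\int c_f(\mathbf a)H(\mathbf a/N)\,\mathrm d^2a\ \to\ \sigma^2(f)\int h^2 . \tag{3.6}$$

The choice $h=z$, $f=e$ gives the first limit. Equation 3.2 and integration by parts yield

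$$G_iP_L^ze=-\frac1N\int(\partial_iz)_N\,T_{\mathbf a}e\ \mathrm d^2a,$$

$$G_{\mathbf A}P_L^ze=\int z_N\,T_{\mathbf a}G_{\mathbf A}e\ \mathrm d^2a-\int\big(\nabla\cdot(z\mathbf{Ar})\big)_N\,T_{\mathbf a}e\ \mathrm d^2a . \tag{3.7}$$

The functions $\partial_iz$ and $\nabla\cdot(z\mathbf{Ar})$ have integral zero, so the conditional means of these two expressions are $0$ and $\overline{G_{\mathbf A}e}$. Applying equation 3.6 to what remains, and using linearity in $\mathbf A$, proves the other two relations. Uniformity holds because all terms are quadratic forms in $e$. ∎

In particular, $\bar e$ is the spatial average of $e$ over the infinite image. It is a translation-invariant function of the kind studied by Sprekeler and Wiskott, with variance $V(e)$ and Δ-value $s^2Q(e)$. The new quantity $\sigma^2(e)$ measures the sampling noise that is left when the average is taken over a finite area.

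Among pooled functions, the best window is found by a classical variational problem. Related problems lead to the parabolic and sinusoidal weights of linear smoothing (Epanechnikov, 1969; Papoulis, 1973). The difficulty is that a general function of the patch can couple distant pixels nonlinearly, in a way that changes with $L$. The next theorem shows that nothing is gained by this.

**Theorem 2.** *There are numbers $\epsilon_L\in[0,1]$ with $\epsilon_L\to0$ such that every local function $g$ that depends on $L\Omega$ satisfies*

$$\Delta^{\rm tr}(g)\ge(1-\epsilon_L)\frac{\gamma}{L^4}\,\sigma^2(g),\qquad \Delta^{\rm tr}(g)\ge(1-\epsilon_L)\frac{\lambda}{L^2}\,\|g^\circ\|^2 . \tag{3.8}$$

*For locally generated textures one can take $1-\epsilon_L=(1+\ell/L)^{-4}$, for every $L$.*

By theorem 1, neither constant can be improved if some feature has $\sigma^2(e)>0$.

**Proof.** *Step 1.* Let $\mathcal K$ be a Hilbert space, and let $u\in H^1(\mathbb R^2;\mathcal K)$ vanish outside the closure of $N\Omega$. Convex sets have Lipschitz boundaries, so each coordinate of $u$ lies in $H_0^1(N\Omega)$. Put $m=\int u$. Because $-\nabla^2w_N=\gamma N^{-4}$ in $N\Omega$,

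$$\int\|\nabla(u-w_Nm)\|^2=\int\|\nabla u\|^2-\gamma N^{-4}\|m\|^2 .$$

Together with the variational definition of $\lambda$, this gives

$$\int\|\nabla u\|^2\ge\frac{\gamma}{N^4}\Big\|\int u\Big\|^2,\qquad \int\|\nabla u\|^2\ge\frac{\lambda}{N^2}\int\|u\|^2 . \tag{3.9}$$

*Step 2.* Suppose that the textures are locally generated. We use the Wiener–Itô expansion (Itô, 1951; for Poisson processes, see Last & Penrose, 2011). It writes every square-integrable function of $(\theta,\xi)$ uniquely as $\bar g$ plus a sum of multiple stochastic integrals of orders $n\ge1$. Their symmetric kernels $k_n$ depend on $\theta$, on positions $\mathbf r_1,\dots,\mathbf r_n$, and on marks, which include the type of noise. They satisfy

$$\|g^\circ\|^2=\sum_{n\ge1}n!\,\|k_n\|^2 .$$

Translating $g$ translates all positions in the kernels.

Replace the positions by their centroid $\mathbf R$ and the differences $\mathbf r_i-\mathbf r_1$. This substitution has Jacobian 1. The sequence $(\sqrt{n!}\,k_n)_{n\ge1}$ then becomes a function $u_g(\mathbf R)$, with values in the Hilbert space $\mathcal K$ of square-integrable functions of all other variables. The map $g^\circ\mapsto u_g$ is a linear isometry, and $u_{T_{\mathbf a}g}(\mathbf R)=u_g(\mathbf R-\mathbf a)$.

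Put $N=L+\ell$. Given $\theta$, the function $g$ is determined by the noise in $N\Omega$. Its kernels therefore vanish unless all positions lie in $N\Omega$, and by convexity $u_g$ vanishes outside $N\Omega$. Since $T_{\mathbf a}g$ is differentiable in mean square and $\overline{G_ig}=0$, we have $u_g\in H^1$ and

$$\Delta^{\rm tr}(g)=\int\|\nabla u_g\|^2 .$$

Finally, $c_g(\mathbf a)=\int(u_g(\mathbf R-\mathbf a),u_g(\mathbf R))_{\mathcal K}\,\mathrm d^2R$, so that $\sigma^2(g)=\|\int u_g\|^2$. Equation 3.9 now gives equation 3.8.

*Step 3.* For the disc, the assumption in equation 3.1 is enough. This case is proved in appendix A. ∎

### 3.3 An Eigenvalue Equation for the Optimal Solutions

Theorems 1 and 2 suggest the *reduced objective*

$$\mathcal E(e)=Q(e)+\gamma\,\sigma^2(e).$$

Let $\nu_j$ and $\mu_j$ be the min-max values of $\mathcal E/V$ and $Q/V$ on $\mathcal F$. Neither involves $L$. In terms of the associated bilinear forms, the stationary points of $\mathcal E/V$ solve

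$$Q(e,f)+\gamma\,\sigma^2(e,f)=\nu\,V(e,f)\qquad\text{for all }f\in\mathcal F. \tag{3.10}$$

This equation takes the place of equation 1.1. To see the connection, suppose for a moment that the statistics are invariant under the deformations. Then $G_{\mathbf A}$ is anti-self-adjoint (Sprekeler & Wiskott, 2011, theorem 2). Applying this to pooled functions and using theorem 1 gives $Q(e,f)=\langle\overline{\mathcal De}\,\bar f\rangle$, where $\mathcal D$ is the average of $-G_{\mathbf A}^2$ over $\mathbf A$. Without the $\gamma$ term, equation 3.10 is then the weak form of equation 1.1 for translation-invariant functions. The following theorem does not assume this invariance.

**Theorem 3.** *Under the assumptions of section 3.1, the following hold for every $j$.*

*(a) If $s=L^{-2}$, then $L^4\Delta_j(L)\to\nu_j\in[0,\infty]$.*

*(b) If $L^2s\to\infty$, $\mu_j<\infty$, and $\limsup\,(Ls)^2\mu_j\le\lambda$, then $\Delta_j(L)/s^2\to\mu_j$.*

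Since the law of $\mathbf A$ is arbitrary, part a covers every fixed multiple of $L^{-2}$, including pure translation. The constant $\lambda$ in part b is sharp (section 4.3).

**Proof.** Let $E\subset\mathcal F$ be a $j$-dimensional space on which $V$ is positive definite. By theorem 1, $\mathrm{Var}(P_Le)\ge V(e)$. Uniformly on bounded subsets of $E$, we also have $L^4\Delta(P_Le)\to\mathcal E(e)$ in case a and $\Delta(P_Le)/s^2\to Q(e)$ in case b. Inserting $P_LE$ into equation 2.1 proves both upper bounds.

For the lower bound in case a, equations 3.4 and 3.8 give, on $\mathcal F_L$,

$$L^4\Delta(g)\ge(1-\epsilon_L)\,\mathcal E(g),\qquad \|g^\circ\|^2\le CL^2\Delta(g).$$

Let $M>\liminf L^4\Delta_j(L)$ be finite. For arbitrarily large $L$, there is a $j$-dimensional subspace of $\mathcal F_L$ on which $\mathrm{Var}$ is positive definite and $L^4\Delta\le M\,\mathrm{Var}$. On this subspace $V\ge(1-CML^{-2})\mathrm{Var}$. Hence

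$$\nu_j\le\frac{M}{(1-\epsilon_L)(1-CML^{-2})},$$

and so $\nu_j\le M$.

For the lower bound in case b, note that every $j$-dimensional subspace contains some $g\ne0$ with $Q(g)\ge\mu_jV(g)$. For this $g$, equations 3.4 and 3.8 give

$$\Delta(g)\ge s^2\mu_jV(g)+(1-\epsilon_L)\lambda L^{-2}\|g^\circ\|^2 .$$

Thus $\Delta_j(L)\ge\min\{s^2\mu_j,\ (1-\epsilon_L)\lambda L^{-2}\}$, which proves the claim. ∎

We turn to the functions themselves. Admissible families $g_1,\dots,g_J\in\mathcal F_L$, one for each $L$, are called *nearly optimal* if

$$\sum_{j\le J}\Delta(g_j)\le\sum_{j\le J}\Delta_j(L)+o(L^{-4}).$$

Such families exist whenever $\Delta_J(L)<\infty$, and exact solutions of SFA are among them. The mean square distance is too coarse to describe them, because $P_L^ze\to\bar e$ for every window $z$. We therefore use

$$\|g\|_L^2=\mathrm{Var}(g)+L^2\|g^\circ\|^2+L^4\Delta(g).$$

This seminorm separates different windows whenever $\sigma^2(e)>0$. Indeed, equation 3.6 gives $\liminf\|P_L^ze-P_Le\|_L^2\ge\sigma^2(e)\int(z-w)^2$.

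**Theorem 4.** *In addition to the assumptions of section 3.1, suppose that one of the following holds.*

*(i) (Spectral gap.) $s=L^{-2}$ and $\nu_J<\sup_j\nu_j$.*

*(ii) (Finite feature bank.) $Ls\to0$, and $\mathcal F$ is spanned by the constants and the translates of a finite-dimensional space $E_0$, where $V$ is positive definite on $E_0$ and $\dim E_0\ge J$.*

*Then for every $\eta>0$ there is a bounded subset $\mathcal B$ of a finite-dimensional subspace of $\mathcal F$, independent of $L$, with the following property. If $g_1,\dots,g_J$ are nearly optimal and $L$ is large enough, there are $e_1,\dots,e_J\in\mathcal B$ with*

$$\|g_j-P_Le_j\|_L\le\eta,\qquad j=1,\dots,J .$$

The features in $\mathcal B$ keep a fixed size while the patch grows. Local processing, weight sharing, and pooling with the window of equation 3.3 are therefore consequences of slowness. In case i, the proof takes the features from the span of approximate minimizers of the reduced objective.

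**Proof.** Define the *excess*

$$X_L(g)=L^4\big[\Delta(g)-s^2Q(g)\big]-(1-\epsilon_L)\gamma\sigma^2(g). \tag{3.11}$$

By equations 3.4 and 3.8, this is a nonnegative quadratic form on $\mathcal F_L$, and for large $L$

$$L^2\|g^\circ\|^2\le C\big[X_L(g)+\sigma^2(g)\big]. \tag{3.12}$$

Consequently $\|\cdot\|_L^2\le C[X_L+V+\sigma^2+L^4s^2Q]$. We apply this to $g-P_Le$. The last three forms vanish on $P_Le-e$, so

$$\|g-P_Le\|_L^2\le C\big[X_L(g)+X_L(P_Le)+(V+\sigma^2+L^4s^2Q)(g-e)\big]. \tag{3.13}$$

Since $Ls\to0$ in both cases, theorem 1 shows that $X_L(P_Le)\to0$, uniformly on bounded finite-dimensional sets. It remains to control the first and the last term in equation 3.13.

*Case i.* By theorem 3a, $L^4\sum_j\Delta(g_j)\to\sum_j\nu_j<\infty$. Equation 3.11 then shows that $\mathcal E(g_j)$ is bounded and that

$$\sum_j\mathcal E(g_j)+\sum_jX_L(g_j)\to\sum_j\nu_j . \tag{3.14}$$

By equation 3.12, $\|g_j^\circ\|\to0$, so the Gram matrix of the $g_j$ with respect to $V$ tends to the identity. Multiplying the family by the inverse square root of this matrix gives $V$-orthonormal functions $f_j$ with $(\mathcal E+V)(f_j-g_j)\to0$. They satisfy $\sum_j\mathcal E(f_j)\ge\sum_j\nu_j$. Comparison with equation 3.14 yields

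$$X_L(g_j)\to0,\qquad \sum_j\mathcal E(f_j)\to\sum_j\nu_j .$$

Choose $J'\ge J$ with $\nu_J=\nu_{J'}<\nu_{J'+1}$. For small $\delta>0$, fix a $V$-orthonormal family $e'_1,\dots,e'_{J'}\in\mathcal F$ with $\sum_k\mathcal E(e_k')\le\sum_{k\le J'}\nu_k+\delta$. Let

$$\mathcal B=\Big\{\sum_kc_ke_k':|\mathbf c|\le2\Big\}.$$

By the lemma in appendix B, for large $L$ there are $e_j\in\mathcal B$ with $(\mathcal E+V)(g_j-e_j)\le C\delta$, where $C$ does not depend on $\delta$. Since $L^4s^2=1$, equation 3.13 proves the claim if $\delta$ is small enough.

*Case ii.* Write $g_j$ as a constant plus a combination of translates of elements of $E_0$, and remove the translations. This gives $e_j\in E_0$ such that $V$, $Q$, and $\sigma^2$ vanish on $g_j-e_j$. The $e_j$ lie in the bounded set $\mathcal B=\{e\in E_0:V(e)\le1\}$, and the last term of equation 3.13 is zero.

Put $X=\sum_jX_L(g_j)$, $t=\sum_j\|g_j^\circ\|^2$, and $S=\sum_{j\le J}\Delta_j(L)$. Pooling $E_0$ shows that $S=O(s^2+L^{-4})=o(L^{-2})$. Hence $X=o(L^2)$, and equation 3.12 gives

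$$t\le CL^{-2}(1+X)\to0 .$$

The covariance matrix of the $P_Le_j$ dominates the $V$-Gram matrix of the $g_j$, which is at least $1-t$ times the identity. Orthonormalizing the $P_Le_j$ therefore gives

$$(1-t)S\le\sum_j\Delta(P_Le_j)=\sum_j\Delta(g_j)-L^{-4}X+o(L^{-4})\le S-L^{-4}X+o(L^{-4}).$$

The equality uses equation 3.11 and the fact that $g_j$ and $P_Le_j$ have the same values of $Q$ and $\sigma^2$. It follows that $X\le L^4tS+o(1)=o(1)(1+X)$. Thus $X\to0$, and equation 3.13 completes the proof. ∎

### 3.4 A Single Texture

If all frames share one texture, then $V=0$ and $\nu_j=\infty$. Spatial averages over the infinite image are constant, so the outputs must take their variance from sampling noise. A different window results, but it obeys the same boundary condition.

**Theorem 5.** *Suppose that $\theta$ is constant, that $Ls\to0$, and that $\sigma^2$ is positive definite on subspaces of $\mathcal F$ of arbitrarily large dimension. Then $L^2\Delta_j(L)\to\lambda$ for every $j$.*

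*Suppose also that the texture is locally generated, and let $g\in\mathcal F_L$ have unit variance with $L^2\Delta(g)\to\lambda$. With $N=L+\ell$ and $u_g$ as in the proof of theorem 2, there are vectors $m_L\in\mathcal K$ with $\|m_L\|\to1$ such that*

$$Nu_g(N\mathbf R)-\Phi(\mathbf R)\,m_L\to0\quad\text{in }H^1(\mathbb R^2;\mathcal K).$$

**Proof.** The lower bound on $\Delta_j$ is the second inequality of theorem 2. For the upper bound, note that $\overline{G_{\mathbf A}e}$ is a number that depends linearly on $\mathbf A$, so $Q$ has rank at most 4. There is thus a $j$-dimensional space on which $Q=0$ and $\sigma^2$ is positive definite. Pool it with the window $\Phi/\int\Phi$. By theorem 1, $L^2\Delta/\mathrm{Var}\to\lambda$ uniformly on the resulting space.

For the second claim, expand $Nu_g(N\,\cdot)=\sum_k\Phi_km_k$ in the Dirichlet eigenfunctions of $\Omega$, with eigenvalues $\lambda=\lambda_1<\lambda_2\le\cdots$. Then $\sum_k\|m_k\|^2=1$ and $\sum_k\lambda_k\|m_k\|^2=N^2\Delta^{\rm tr}(g)\le\lambda+o(1)$. Hence $\sum_{k\ge2}\lambda_k\|m_k\|^2\to0$. ∎

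## 4 An Application to Complex Cell Receptive Fields

### 4.1 Assumptions

Let $\mathcal F$ be spanned by the constants and the products $x(\psi)x(\psi')$. Up to a constant, each member is a quadratic form with a symmetric kernel $g(\mathbf r,\mathbf r')$. In addition to the assumptions of section 3.1, let

$$x=x_0+n_\theta\,\xi_0 .$$

Here $\xi_0$ is a unit white noise independent of $(\theta,x_0)$, and $n_\theta$ lies between two positive constants. Given $\theta$, the image $x_0$ is stationary, with mean zero and a covariance function $K_\theta$ such that $\langle\int K_\theta^2\rangle<\infty$. It need not be gaussian. The white component is a fine grain that moves with the image. It allows us to pass from statements about outputs to statements about kernels.

To compare patches of different sizes, we rescale the center of each pixel pair and keep its displacement $\mathbf D$:

$$Z_Lg(\mathbf R,\mathbf D)=L^2g\big(L\mathbf R+\tfrac12\mathbf D,\ L\mathbf R-\tfrac12\mathbf D\big),\qquad \tilde g(\mathbf D)=\int Z_Lg\ \mathrm d^2R .$$

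For a given kernel, $\tilde g$ does not depend on $L$. We measure rescaled kernels by the norm $\|Z\|_*^2=\iint(Z^2+|\nabla_{\mathbf R}Z|^2)$, with both integrals over the whole plane.

### 4.2 The Boundary Condition

**Theorem 6.** *Under the assumptions of section 4.1, let $s=L^{-2}$ and $\nu_J<\infty$, and let $g_1,\dots,g_J$ be nearly optimal. Every sequence $L\to\infty$ has a subsequence along which*

$$Z_Lg_j(\mathbf R,\mathbf D)\to w(\mathbf R)\,h_j(\mathbf D)\quad\text{in }\|\cdot\|_*,\qquad j=1,\dots,J,$$

*for some $h_j\in L^2(\mathbb R^2)$. The $h_j$ span a space of dimension at least $J-1$. They are linearly independent if $n_\theta$ is constant.*

The optimal kernel is thus asymptotically a translation-invariant kernel times an envelope that vanishes on the boundary. On a disc, the envelope is a paraboloid.

**Proof.** Condition on $(\theta,x_0)$. The centered part of $g(x)$ that is of second order in $\xi_0$ is orthogonal to the rest and has variance $2n_\theta^4\iint g^2$. Hence $\|g^\circ\|^2\ge c\iint g^2$ for some $c>0$. The kernel of $G_ig$ is $-(\partial_{r_i}+\partial_{r_i'})g$. Applying the same bound to it gives

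$$\|Z_Lg\|_*\le C\|g\|_L . \tag{4.1}$$

For a fixed feature $e$,

$$Z_LP_Le(\mathbf R,\mathbf D)=\int L^2w_{L-b}(L\mathbf R-\mathbf y)\,e\big(\mathbf y+\tfrac12\mathbf D,\mathbf y-\tfrac12\mathbf D\big)\,\mathrm d^2y .$$

The first factor tends to $w(\mathbf R)$ in $H^1(\mathbb R^2)$, uniformly for bounded $\mathbf y$. Therefore

$$Z_LP_Le\to w(\mathbf R)\,\tilde e(\mathbf D)\quad\text{in }\|\cdot\|_* . \tag{4.2}$$

Combining this with $\|g^\circ\|^2\ge c\iint g^2$ and the first limit of theorem 1 yields

$$\sigma^2(e)\ge c\int\tilde e^2 . \tag{4.3}$$

Next we verify the gap condition. Up to a constant,

$$\bar e=n_\theta^2\,\tilde e(0)+\int\tilde e\,K_\theta . \tag{4.4}$$

The covariance operator of the random element $K_\theta\in L^2$ has finite trace, so its eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ tend to zero. For $j\ge2$, every $j$-dimensional space contains some $e\ne0$ such that $\tilde e(0)=0$ and $\tilde e$ is orthogonal to the first $j-2$ eigenvectors. For this $e$ we have $V(e)\le\kappa_{j-1}\int\tilde e^2$. Equation 4.3 gives $\nu_j\ge c\gamma/\kappa_{j-1}\to\infty$, so case i of theorem 4 applies.

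By theorem 4 and equations 4.1 and 4.2, for every $\eta>0$ the kernels $Z_Lg_j$ eventually lie within $C\eta$ of a bounded finite-dimensional set of products $w(\mathbf R)h(\mathbf D)$. Along any sequence $L\to\infty$ they are therefore precompact. Every limit is such a product, because these products form a closed subspace.

Along a convergent subsequence, integration over $\mathbf R\in\Omega$ gives $\tilde g_j\to h_j$ in $L^2$. Suppose that $\sum_ja_jh_j=0$ for a unit vector $\mathbf a$. The output $\sum_ja_jg_j$ has unit variance. By equation 4.4 and $\|g_j^\circ\|\to0$, it differs by $o(1)$ in mean square from a multiple of $n_\theta^2-\langle n_\theta^2\rangle$. This is impossible if $n_\theta$ is constant. It can never hold for two orthogonal unit vectors, because their outputs are uncorrelated. ∎

### 4.3 Orientation and Frequency Tuning

For oriented gaussian noise, equation 3.10 has a closed-form solution. Let $x=\xi_0+f_\theta*\xi_1$. Here $\xi_1$ is a second, independent white noise, and $f_\theta$ is a filter $f\in C_c^\infty$ rotated by a uniformly distributed angle $\theta$. Let $\mathbf A$ generate rotations with angular velocity $\omega$. In polar frequency coordinates, write the power spectrum at $\theta=0$ as

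$$1+|\hat f|^2=\sum_{m\text{ even}}S_m(k)\,\mathrm e^{\mathrm im\varphi}.$$

With $\mathrm d\mathbf k=\mathrm d^2k/(2\pi)^2$, define

$$W(k)=\sum_m|S_m(k)|^2,\qquad I_m=\frac12\int\frac{|S_m|^2}{W}\,\mathrm d\mathbf k .$$

Let $\hat h$ be the Fourier transform of $\tilde e$, and put $a_m=\int\hat h\,S_m\mathrm e^{\mathrm im\varphi}\,\mathrm d\mathbf k$ for $m\neq0$. Up to a constant, $\bar e=\sum_{m\ne0}a_m\mathrm e^{-\mathrm im\theta}$. Rotating the image shifts $\theta$. Using the gaussian formula for fourth moments to compute $\sigma^2$, we find

$$V=\sum_{m\ne0}|a_m|^2,\qquad Q=\langle\omega^2\rangle\sum_{m\ne0}m^2|a_m|^2,\qquad \sigma^2=2\int\hat h^2\,W\,\mathrm d\mathbf k .$$

These forms are continuous in $\hat h\in L^2$, and the available $\hat h$ are dense among the real, even, square-integrable functions. The functions $S_m\mathrm e^{\mathrm im\varphi}/W$ are orthogonal with respect to $W\,\mathrm d\mathbf k$, with squared norms $2I_m$. Bessel's inequality therefore gives $\sigma^2\ge\sum|a_m|^2/I_m$, summed over $m\ne0$ with $I_m>0$. Equality holds exactly on the closed span of these functions. The solutions are thus

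$$\hat h(k,\varphi)=\frac{\mathrm{Re}\big[c\,S_m(k)\,\mathrm e^{\mathrm im\varphi}\big]}{W(k)},\quad c\in\mathbb C,\qquad\quad \nu=\langle\omega^2\rangle m^2+\frac{\gamma}{I_m}, \tag{4.5}$$

for even $m>0$ with $I_m>0$. Each such $m$ contributes its value twice to the $\nu_j$.

The sinusoidal orientation tuning and the term $\langle\omega^2\rangle m^2$ are those of Sprekeler and Wiskott (2011). The finite patch adds the cost $\gamma/I_m$, which can change the order of the units. It also fixes the frequency tuning, which equation 1.1 leaves undetermined in the absence of zoom.

The same example shows that the speed limit in theorem 3b is sharp. Let $\Omega$ be the disc, and take combinations of the features $x(\psi)^2$ with radial $\psi$. By equation 4.3, they contain subspaces of any dimension on which $\sigma^2$ is positive definite. Pool them with the radial window $\Phi/\int\Phi$. Both terms in equation 3.7 vanish, so $\Delta_j(L)\le(\lambda+o(1))L^{-2}$ at every speed. If $\mu_j<\infty$ and $\liminf\,(Ls)^2\mu_j>\lambda$, it follows that $\limsup\Delta_j(L)/s^2<\mu_j$.

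### 4.4 Scale-Free Noise

The boundary condition does not hold for all invariant statistics. Consider gaussian noise with power spectrum $k^{-2}$. It is defined up to an additive constant and lies outside the class of section 3.1. Take pure translation and the linear functions $x(\psi)$, where $\psi\in L^2$ is supported in the unit disc and $\int\psi=0$. Then

$$\Delta=\int\psi^2,\qquad \mathrm{Var}=\int\psi\,U,\qquad U=-\frac1{2\pi}\ln|\cdot|*\psi .$$

SFA becomes an eigenvalue problem for the logarithmic potential, a compact operator (cf. Anderson, Khavinson, & Lomonosov, 1992). An eigenfunction with Δ-value $\kappa^2$ satisfies $\psi=\kappa^2U+\text{const}$ in the disc. Its angular component of order $m\ge0$ is therefore a multiple of the Bessel function $J_m(\kappa r)$.

Outside the disc, the same component of $U$ is a multiple of $r^{-m}$, and it is zero for $m=0$. Matching $U$ and its radial derivative at $r=1$ gives

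$$\kappa J_m'(\kappa)+mJ_m(\kappa)=\kappa J_{m-1}(\kappa)=0 .$$

The smallest positive solution is the first zero $\kappa_0$ of $J_0$, and it occurs for $m=1$. Up to rotation, the slowest kernel is $J_1(\kappa_0r)\cos\varphi$. It does not vanish on the boundary, since $J_1(\kappa_0)\ne0$. By scale invariance, the same is true on discs of every size.

## 5 Discussion

We have extended the eigenvalue equation of Sprekeler and Wiskott (2011) to large finite patches and to mixtures of short-range textures with arbitrary statistics of orientation, scale, and shear. The equation gains a sampling noise term, and the function space may be restricted or not.

**5.1 What Is Independent of the Templates.** In the invariant theory, the whole solution is independent of the templates. In the situations covered by theorem 4, the solution splits into two parts. The local feature can depend on the image statistics, as the frequency tuning in equation 4.5 shows. The window depends on neither the statistics, nor the function space, nor the deformations.

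**5.2 Localized Receptive Fields.** Sprekeler and Wiskott attributed the decay of the simulated receptive fields to image structure that enters at the border. Theorems 2 and 6 make this explanation quantitative and identify the profile. They also support the view of those authors that the decay is not true localization, because $w$ is positive throughout the patch and grows with it.

**5.3 Limitations and Future Work.** Equation 1.1 is exact and applies to any Lie group for which its invariance assumptions hold. Our results concern affine image motion and keep the assumption of stationarity. Apart from the lower bounds for locally generated textures, they are asymptotic in the patch size. For faster deformations than those allowed in theorem 4, theorem 3b gives the Δ-values but not the window. We also do not know which patches other than the disc satisfy theorem 2 under equation 3.1 alone. Finally, section 4.4 shows that long-range correlations can change the boundary behavior. Natural images have such correlations, so their treatment is the most important next step.

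## Appendix A: Proof of Theorem 2 for the Disc

The idea is to replace $u_g$ by a vector-valued convolution root of a limiting correlation function. Such roots of radial positive definite functions go back to Rudin (1970). Ehm, Gneiting, and Richards (2004) used them to solve extremal problems for compactly supported correlations, including the second moment bound that corresponds to our constant $\lambda$. We need three classical facts.

1. An entire function of exponential type at most 2 that is bounded and nonnegative on $\mathbb R$ equals $|F|^2$ on $\mathbb R$, for an entire function $F$ of type at most 1 (Boas, 1954, section 7.5).
2. An entire function of type at most 1 that is bounded by $M$ on $\mathbb R$ is bounded by $M\mathrm e^{|\mathrm{Im}\,t|}$ on $\mathbb C$ (Boas, 1954, section 6.2).
3. An entire function on $\mathbb C^2$ that is bounded by a polynomial in $|\mathbf p|$ times $\mathrm e^{|\mathrm{Im}\,\mathbf p|}$ is the Fourier transform of a distribution supported in the closed unit disc (Hörmander, 1990, theorem 7.3.1).

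**A.1 The Limiting Correlation Function.** Suppose that the theorem fails. Then there are $\epsilon\in(0,1)$, a sequence $L\to\infty$, and functions $g_L$ that violate one of the inequalities 3.8 with $\epsilon$ in place of $\epsilon_L$. Normalize them so that $\|g_L^\circ\|=1$, and let $\Gamma_L(\mathbf a)$ be the average of $c_{g_L}(L\mathbf a)$ over rotations of $\mathbf a$.

By Bochner's theorem, $\Gamma_L$ is the characteristic function of a probability measure $\pi_L$. Mean square differentiability and a change of variables give

$$\int|\mathbf p|^2\,\mathrm d\pi_L=L^2\Delta^{\rm tr}(g_L),\qquad \int\Gamma_L=L^{-2}\sigma^2(g_L).$$

The violation thus reads

$$\int|\mathbf p|^2\,\mathrm d\pi_L\le(1-\epsilon)\max\Big\{\gamma\int\Gamma_L,\ \lambda\Big\}. \tag{A.1}$$

We have $|\Gamma_L|\le1$, and equation 3.1 gives $|\Gamma_L(\mathbf a)|\le\rho(L(|\mathbf a|-2))$ for $|\mathbf a|>2$. Hence the $\Gamma_L$ have a common integrable majorant. The second moments in equation A.1 are then bounded, so a subsequence of the $\pi_L$ converges weakly to a probability measure $\pi_\infty$.

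Its characteristic function $\Gamma$ is radial and vanishes for $|\mathbf a|>2$. Dominated convergence gives $\int\Gamma_L\to\int\Gamma$, and second moments are lower semicontinuous. Therefore equation A.1 also holds for $\pi_\infty$ and $\Gamma$.

**A.2 The Convolution Root.** The measure $\pi_\infty$ has the density $(2\pi)^{-2}H(|\mathbf p|)$, where

$$H(t)=\int\Gamma(\mathbf a)\,\mathrm e^{-\mathrm ita_1}\,\mathrm d^2a .$$

This function is even and satisfies the hypotheses of fact 1, so $H=|F|^2$ on $\mathbb R$. Write $F(t)=F_0(t)+tF_1(t)$ with even entire functions $F_0$ and $F_1$. Both have type at most 1 and are bounded on $\mathbb R$. Averaging $|F(t)|^2$ and $|F(-t)|^2$ gives $H=|F_0|^2+t^2|F_1|^2$ on $\mathbb R$.

Define a function $u$ with values in $\mathbb C^3$ by

$$\hat u(\mathbf p)=\big(F_0(t),\ p_1F_1(t),\ p_2F_1(t)\big),\qquad t^2=p_1^2+p_2^2 .$$

Because $F_0$ and $F_1$ are even, $\hat u$ is entire on $\mathbb C^2$. For complex $\mathbf p$,

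$$2(\mathrm{Im}\,t)^2=|t^2|-\mathrm{Re}\,t^2\le2|\mathrm{Im}\,\mathbf p|^2 .$$

By facts 2 and 3, $u$ is supported in the closed unit disc. For real $\mathbf p$ we have $\|\hat u(\mathbf p)\|^2=H(|\mathbf p|)$. Plancherel's theorem and evaluation at $\mathbf p=0$ give

$$\int\|u\|^2=1,\qquad \int\|\nabla u\|^2=\int|\mathbf p|^2\,\mathrm d\pi_\infty,\qquad \Big\|\int u\Big\|^2=\int\Gamma .$$

Equation 3.9 with $N=1$ now yields $\int|\mathbf p|^2\,\mathrm d\pi_\infty\ge\max\{\gamma\int\Gamma,\lambda\}$. This contradicts equation A.1 for $\pi_\infty$. ∎

## Appendix B: Nearly Optimal Families

The following lemma is a standard form of Ky Fan's principle and of its stability. We include a proof because our forms may be degenerate.

**Lemma.** *Let $a$ and $b$ be nonnegative quadratic forms, and let $\nu_j$ be the min-max values of $a/b$.*

*(1) The infimum of $\sum_{j\le n}a(f_j)$ over $b$-orthonormal families is $\sum_{j\le n}\nu_j$.*

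*(2) Let $J\le J'$ and $\nu_J=\nu_{J'}<\nu_{J'+1}$. Let $f_1,\dots,f_J$ and $e_1',\dots,e_{J'}'$ be $b$-orthonormal families that attain their respective infima up to $\delta$. If $\delta$ is small, then for each $j$ there is a vector $\mathbf c$ with $|\mathbf c|\le2$ and*

$$(a+b)\Big(f_j-\sum_kc_ke_k'\Big)\le C\delta .$$

*The constant $C$ and the required smallness of $\delta$ depend only on $\nu_J$ and $\nu_{J'+1}$.*

**Proof.** On a finite-dimensional space, two nonnegative forms have a common orthogonal basis $(z_k)$. Normalize it so that $b(z_k)\in\{0,1\}$, and list the vectors with $b(z_k)=1$ first, in increasing order of $a(z_k)$. These numbers $a(z_k)$ are the min-max values on that space, so $a(z_k)\ge\nu_k$.

Applied to the span of an orthonormal family, this gives the lower bound in part 1. Applied to the sum of nearly optimal subspaces in equation 2.1 for $j=1,\dots,n$, it gives the upper bound.

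For part 2, work in the span of both families, and let $\Pi$ be the coordinate projection onto $z_1,\dots,z_{J'}$. Fix a finite $\nu'\in(\nu_J,\nu_{J'+1}]$. Let $y_1,\dots,y_n$ be either family, and put

$$t=\sum_ib(y_i-\Pi y_i),\qquad Y=\sum_ia(y_i-\Pi y_i)\ge\nu't .$$

For $k\le J'$, the numbers $t_k=\sum_ib(y_i,z_k)^2$ lie in $[0,1]$ and add up to $n-t$. Hence

$$\sum_ia(y_i)\ge\sum_{k\le J'}(\nu_k-\nu_J)t_k+\nu_J(n-t)+Y\ge\sum_{k\le n}\nu_k-\nu_Jt+Y .$$

Thus $Y-\nu_Jt\le\delta$. Together with $Y\ge\nu't$, this implies $t+Y\le C\delta$.

For small $\delta$, the $b$-Gram matrix of the $\Pi e_k'$ is at least $1/4$ times the identity. These vectors then form a basis of the range of $\Pi$, and $\Pi f_j=\sum_kc_k\Pi e_k'$ with $|\mathbf c|\le2$. The identity

$$f_j-\sum_kc_ke_k'=(f_j-\Pi f_j)-\sum_kc_k(e_k'-\Pi e_k')$$

gives the claim. ∎
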